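# Sharp communication bounds for local averaging in average aggregative games with coupling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parise, Gentile and Lygeros compute an almost-Nash equilibrium of an average aggregative game by letting the $N$ agents average their variables $\nu$ times per update. Their 2017 paper leaves open how large $\nu$ must be. We answer this question for smooth, strongly monotone games with bounded data, affine coupling constraints and a uniform Slater margin. Let $\delta$ be the worst-case error of $\nu$ averaging steps. On every primitive doubly stochastic network, the worst-case Nash gap of their algorithm has order $\min\{1,N\delta\}$. For $\delta\le1$, its worst-case distance from the variational equilibrium has order $\sqrt\delta$, and Lipschitz dependence can fail even for a fixed game. For an explicit random population on a ring, with high probability the gap exceeds a constant when $1\le\nu=o(N^2/\log N)$. On the scale $N^2\log N$, slightly more communication can make it polynomially larger. Finally, we add one term to the dual update, using no further messages or variables. On symmetric networks with $\delta$ below a constant, the gap becomes $O(\delta^2)$ and the distance $O(\delta)$, uniformly in $N$. The order $\delta^2$ is optimal for agents who best respond to local averages.

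## I. Introduction

In an average aggregative game, each agent's cost depends on the others only through the mean strategy. Models of energy, traffic and commodity markets usually constrain this mean as well, because the agents share a limited capacity. On a sparse communication network, no agent observes the mean directly.

Parise, Gentile and Lygeros [1] replace it, in both costs and constraints, by the local average obtained from $\nu$ consensus steps. Their guarantee is asymptotic in $\nu$. Among their open directions is a Lipschitz estimate for the resulting equilibrium, which would bound the number of communications needed for a given precision.

### Main contributions

Let $T$ be the communication matrix and let $\delta=\|T^\nu-\frac1N\mathbf 1\mathbf 1^\top\|_\infty$. We obtain the following worst-case orders over the games of Assumption 1. The constants depend on neither $N$, $T$ nor $\nu$.

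| | Nash gap | Root-mean-square distance from the variational equilibrium |
|---|---|---|
| Algorithm of [1] | $\Theta(\min\{1,N\delta\})$ | $\Theta(\sqrt\delta)$ for $\delta\le1$ |
| Modified algorithm ($T$ symmetric, $\delta$ small) | $\Theta(\delta^2)$ | $O(\delta)$ |

The lower bounds hold separately for each network. The factor $N$ arises because the most congested local average stops the whole population. A fraction of order $\delta$ of the capacity is left unused, and one deviating agent can claim it. In the modified algorithm, each constraint is either exactly tight or carries a price of order $\delta$.

We also determine the order of the expected gap when the agents are placed at random, provided the averaging is sufficiently accurate. For a random population on a ring, we compute the exponent of the gap on the scale $N^2\log N$. It is a sawtooth function of $\nu$.

### Comparison with the literature

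The closest work is [1]. All comparisons and statement numbers refer to its 2017 arXiv text; we have not checked them against the journal version.

Later algorithms [2]–[5] converge to the exact variational equilibrium by carrying additional tracking variables between iterations. Gadjov and Pavel [2] describe the need for large $\nu$ in [1] as impractical, but we know of no earlier lower bound on $\nu$. Our bounds concern the error that remains at convergence without tracking variables. They do not apply to [2]–[5], and they differ from iteration lower bounds for decentralized optimization such as [6].

Square-root estimates for parametric variational inequalities are classical [7], [8], and examples with non-Lipschitz behavior are known [8], [9]. Our worst-case upper bounds for the algorithm of [1] use the standard step of moving toward a Slater point, and we claim no novelty for that argument. The contribution is to attain these bounds with the particular perturbation $T^\nu$, on every network.

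Consensus terms on multipliers are also established [10]–[12], and our convergence proof is the usual forward–backward argument [13], [14]. What we add is that inexact multiplier consensus yields exact complementarity, which removes both the factor $N$ and the square root.

*Organization:* Section II states the setting and three main theorems. Section III collects the tools and Section IV gives the proofs. Section V treats the ring, and Section VI concludes. Known results are stated as propositions. Three lemmas are proved in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. For a matrix, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the largest absolute row and column sums. $\Pi$ denotes projection, $\mathbf 1$ the all-ones vector and $e_k$ a coordinate vector. A point $x\in Q$ solves $\mathrm{VI}(Q,F)$ if $F(x)^\top(y-x)\ge0$ for all $y\in Q$. Logarithms are natural. The positive constants $c,C$ depend only on the number $K$ fixed below.

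## II. Problem formulation and main results

### A. Average aggregative games

There are $N\ge2$ agents. Agent $i$ chooses $x^i\in\mathcal X^i\subset\mathbb R^n$ and pays $J^i(x^i,\sigma_\infty(x))$, where $\sigma_\infty(x)=\frac1N\sum_jx^j$. With $\mathcal X=\prod_i\mathcal X^i$ and $\hat A\in\mathbb R^{m\times n}$, the feasible set and the operator of the game are
$$
Q_\infty=\{x\in\mathcal X:\hat A\sigma_\infty(x)\le\hat b\},\qquad
F^i_\infty(x)=\big(\nabla_1J^i+\tfrac1N\nabla_2J^i\big)(x^i,\sigma_\infty(x)).
$$

Fix $K\ge20$, and let $\mathfrak G$ be the class of $N$-agent games satisfying the following assumption.

**Assumption 1** (Class of games).

a) We have $n,m,\|\hat A\|\le K$. Each $\mathcal X^i$ is convex and compact, has non-empty interior, and lies in the ball of radius $K$ about the origin.

b) On $\mathcal X^i\times\operatorname{conv}(\mathcal X^1,\dots,\mathcal X^N)$, the gradient and Hessian of $J^i$ have norm at most $K$, and the Hessian is $K$-Lipschitz.

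c) For all $x,y\in\mathcal X$, $(F_\infty(x)-F_\infty(y))^\top(x-y)\ge\|x-y\|^2/K$.

d) Some $x^\circ\in\mathcal X$ satisfies $\hat A\sigma_\infty(x^\circ)\le\hat b-\mathbf 1/K$. □

The *variational equilibrium* $\bar x_\infty$ is the unique solution of $\mathrm{VI}(Q_\infty,F_\infty)$.

**Definition 1** (Gap and distance). Let $x\in Q_\infty$. A *deviation* of agent $i$ is a point $y\in Q_\infty$ that differs from $x$ only in block $i$. Its *gain* is $J^i(x^i,\sigma_\infty(x))-J^i(y^i,\sigma_\infty(y))$. We write $\operatorname{gap}(x)$ for the largest gain over all agents and deviations, and
$$
\operatorname{dist}(x)=\|x-\bar x_\infty\|/\sqrt N.
$$
The profile $x$ is an *$\varepsilon$-Nash equilibrium* if $\operatorname{gap}(x)\le\varepsilon$. □

We always have $\operatorname{gap}\le4K^2$ and $\operatorname{dist}\le2K$. For $x\in Q_\infty$ and any deviation $y$, strong monotonicity gives
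$$
\text{gain of }y\ \le\ F_\infty(x)^\top(x-y)-\|x-y\|^2/(2K),\tag{1}
$$
$$
\|x-\bar x_\infty\|^2/K\ \le\ F_\infty(x)^\top(x-\bar x_\infty).\tag{2}
$$

### B. Communication limitations

The next assumption holds throughout.

**Assumption 2** (Network). The matrix $T\in[0,1]^{N\times N}$ is doubly stochastic and primitive. □

For $\nu\ge1$, put $W=T^\nu$ and $\sigma^i_\nu(x)=\sum_jW_{ij}x^j$. Let $A_\nu=W\otimes\hat A$ and $b=\mathbf 1\otimes\hat b$. The auxiliary game of [1] has feasible set and operator
$$
Q_\nu=\{x\in\mathcal X:A_\nu x\le b\},\qquad
F^i_\nu(x)=\big(\nabla_1J^i+W_{ii}\nabla_2J^i\big)(x^i,\sigma^i_\nu(x)).
$$
Averaging its constraints shows that $Q_\nu\subseteq Q_\infty$.

Agent $i$ holds a multiplier $\lambda^i\in\mathbb R^m_{\ge0}$ and computes $\mu^i=\sum_jW_{ji}\lambda^j$. Consider the iteration
$$
\begin{aligned}
x_{(k+1)}&=\Pi_{\mathcal X}\big[x_{(k)}-\tau\big(F_\nu(x_{(k)})+A_\nu^\top\lambda_{(k)}\big)\big],\\
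\lambda_{(k+1)}&=\Pi_{\ge0}\big[\lambda_{(k)}-\tau\big(b-2A_\nu x_{(k+1)}+A_\nu x_{(k)}+\gamma(\lambda_{(k)}-\mu_{(k)})\big)\big].
\end{aligned}\tag{3}
$$
For $\gamma=0$ this is **Algorithm 1** of [1]. We call the case $\gamma=1$ **Algorithm 2**. Block $i$ of $A_\nu^\top\lambda$ is $\hat A^\top\mu^i$, so Algorithm 1 already computes everything in the added term.

The strategy part of any fixed point of Algorithm 1 solves $\mathrm{VI}(Q_\nu,F_\nu)$. For $\mathcal G\in\mathfrak G$, let $\varepsilon_\nu(\mathcal G)$ and $d_\nu(\mathcal G)$ be the largest gap and distance among solutions of this problem. Both are set to zero if there is no solution. In all our lower-bound examples, the solution is unique and Algorithm 1 converges to it for small $\tau$.

Put $D=W-\frac1N\mathbf 1\mathbf 1^\top$ and $h(v)=\max_j(Dv)_j$. With $\xi$ uniform on $\{\pm1\}^N$, define
$$
\delta=\|D\|_\infty=\max_{v\in\{\pm1\}^N}h(v),\qquad
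\omega=\mathbb E\,h(\xi),\qquad
r=\max_j\|D^\top e_j\|.
$$
These quantities depend on $\nu$, and $r\le\delta\le\sqrt N\,r$.

**Remark 1.** Assumption 1d) cannot be replaced by Assumption 2 of [1], which holds whenever $\hat A$ is invertible. Take $N=2$, $T=\frac14\left[\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right]$ and $\mathcal X^i=[-1,1]\times[0,1]$. Let $J^i=\frac12\|x^i-(-1)^ie_1\|^2$, and impose $[\sigma_\infty]_2\pm[\sigma_\infty]_1\le0$. The local constraints force all second coordinates to vanish. Since $W$ is invertible, they then force all first coordinates to vanish. Thus $Q_\nu=\{0\}$ for every $\nu$, whereas $\bar x^i_\infty=(-1)^ie_1$. The first statement of [1, Theorem 2] therefore needs an additional hypothesis. □

### C. Main results: the error of local averaging

**Theorem 1** (Worst case). For every $T$ and $\nu$:

1) $\displaystyle \tfrac18\min\{1,N\delta\}\le\sup_{\mathcal G\in\mathfrak G}\varepsilon_\nu(\mathcal G)\le C\min\{1,N\delta\}$.

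2) If $\delta\le1$, then $\displaystyle \tfrac14\sqrt\delta\le\sup_{\mathcal G\in\mathfrak G}d_\nu(\mathcal G)\le C\sqrt\delta$.

Moreover:

3) If $\delta(\nu)>0$ for all $\nu$, then for every $p>1/2$ there is a single game $\mathcal G\in\mathfrak G$ with $\limsup_{\nu\to\infty}d_\nu(\mathcal G)/\delta(\nu)^p=\infty$. □

For a permutation $\pi$, let $\mathcal G^\pi$ be the game in which agent $\pi(i)$ occupies node $i$.

**Theorem 2** (Random placement). Let $\pi$ be uniformly random. For every $T$ and $\nu$,
$$
\sup_{\mathcal G\in\mathfrak G}\mathbb E\,\varepsilon_\nu(\mathcal G^\pi)\le C\min\{1,N\omega\}.
$$
If $Nr\le1/100$, the left side is at least $\min\{1,N\omega\}/1056$. □

The same function $h$ thus governs both cases, through its maximum and its mean over sign vectors.

**Theorem 3** (Modified algorithm).

1) Let $\mathcal G\in\mathfrak G$, and suppose that $F_\nu$ is strongly monotone, as it is whenever $\delta\le c$. For small $\tau$, the strategies of Algorithm 2 converge to a point $x\in Q_\infty$ that does not depend on the initial condition in $\mathcal X\times\mathbb R^{Nm}_{\ge0}$.

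2) If in addition $\|D\|_1\le1/2$, then $\operatorname{gap}(x)\le C\delta^2$ and $\operatorname{dist}(x)\le C\delta$.

3) For every $T$ and $\nu$, there is a game in $\mathfrak G$ with a redundant coupling constraint whose auxiliary game has a unique Nash equilibrium, with gap at least $\delta^2/32$. Both algorithms converge to it for small $\tau$. □

By part 3), no other treatment of the coupling constraints can improve on $\delta^2$ while agents best respond to $\sigma^i_\nu$.

These bounds translate into communication counts. Let $\nu_{\rm mix}(\eta)=\min\{\nu\ge1:\delta(\nu)\le\eta\}$. Let $\nu_\varepsilon$ be the least integer from which onward an algorithm converges to an $\varepsilon$-Nash equilibrium of every game in $\mathfrak G$. Since $\delta(\nu)$ is non-increasing, for $\varepsilon<1/8$ the theorems and Lemma 1 below give
$$
\begin{aligned}
\nu_{\rm mix}(8\varepsilon/N)&\le\nu_\varepsilon\le\nu_{\rm mix}(c\varepsilon/N)&&\text{for Algorithm 1},\\
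\nu_{\rm mix}(\sqrt{32\varepsilon})&\le\nu_\varepsilon\le\nu_{\rm mix}(c\sqrt\varepsilon)&&\text{for Algorithm 2, if }T=T^\top.
\end{aligned}\tag{4}
$$

## III. Auxiliary results

### A. Standard tools

**Proposition 1** ([15]). A variational inequality with a continuous operator on a non-empty compact convex set has a solution. The solution is unique if the operator is strongly monotone. On $\{x\in\mathcal X:Ax\le b\}$, each solution has multipliers for $Ax\le b$ if $\mathcal X$ is polyhedral or some $x\in\mathcal X$ has $Ax<b$. □

**Proposition 2** ([16]). Let $\xi$ be uniform on $\{\pm1\}^N$ and let $Z=f(\xi)$.

1) (Efron–Stein) If $Z_i'$ is obtained by resampling $\xi^i$, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i')_+^2$.

2) (Paley–Zygmund) If $Z\ge0$ and $Z\not\equiv0$, then $\mathbb P(Z\ge\frac12\mathbb EZ)\ge(\mathbb EZ)^2/(4\,\mathbb EZ^2)$.

3) (Hoeffding) If $\|a_1\|^2,\dots,\|a_N\|^2\le v$, then $\mathbb P(|a_j^\top\xi|>\eta)\le2e^{-\eta^2/(2v)}$ and $\mathbb E\max_ja_j^\top\xi\le\sqrt{2v\log N}$. □

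### B. Convergence and perturbation estimates

Define the seminorm $\Delta(x)=\max_j\|\sigma^j_\nu(x)-\sigma_\infty(x)\|$. It satisfies
$$
\Delta(x)\le K\delta\quad(x\in\mathcal X),\qquad \Delta(x)\le r\|x\|\quad(x\in\mathbb R^{Nn}).\tag{5}
$$
In particular,
$$
\delta\le\frac1{2K^3}\quad\Longrightarrow\quad A_\nu x^\circ\le b-\frac{\mathbf 1}{2K}.\tag{6}
$$

**Lemma 1.** Let $\mathcal G\in\mathfrak G$.

1) If $\delta\le c$, then $F_\nu$ is strongly monotone and Algorithm 1 has a fixed point.

2) Algorithm 2 has a fixed point for every $\nu$.

3) Let $F_\nu$ be $\alpha_\nu$-strongly monotone and $L_\nu$-Lipschitz, and let
$$
1/\tau>\|\hat A\|+\max\{1,L_\nu^2/(2\alpha_\nu)\}.
$$
If iteration (3) has a fixed point, it converges to one from every initial condition in $\mathcal X\times\mathbb R^{Nm}_{\ge0}$. All its fixed points have the same strategy part. □

The proof is in the Appendix.

**Lemma 2.** Let $\mathcal G\in\mathfrak G$ and $\delta\le1/(2K^3)$. Every solution $x$ of $\mathrm{VI}(Q_\nu,F_\nu)$ satisfies
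$$
\operatorname{gap}(x)\le CN(\Delta(x)+r),\qquad
\|x-\bar x_\infty\|^2\le CN\big(\Delta(x)+\Delta(\bar x_\infty)+r\big).
$$

*Proof.* Let $y\in Q_\infty$ and $t=2K^2\Delta(y)$. By (5), $t\le1$. Since $A_\nu y\le b+K\Delta(y)\mathbf 1$, inequality (6) shows that $(1-t)y+tx^\circ\in Q_\nu$. Testing the variational inequality at this point gives
$$
F_\nu(x)^\top(x-y)\le tF_\nu(x)^\top(x^\circ-y)\le4K^2Nt.
$$
Also $\|F^i_\nu(x)-F^i_\infty(x)\|\le2K\Delta(x)+Kr$, because $|W_{ii}-1/N|\le r$. Hence
$$
F_\infty(x)^\top(x-y)\le CN\big(\Delta(y)+\Delta(x)+r\big).
$$
If $y$ is a deviation, (5) gives $\Delta(y)\le\Delta(x)+2Kr$, and (1) proves the first bound. For the second, take $y=\bar x_\infty$ and use (2). ∎

**Lemma 3.** We have $r/4\le\omega\le r\sqrt{2\log N}$ and $\mathbb P(h(\xi)\ge\omega/2)\ge1/132$. If $x^\pi$ is a uniformly random permutation of the blocks of $x\in\mathcal X$, then $\mathbb E\,\Delta(x^\pi)\le16K^2\omega$. □

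The proof is in the Appendix.

### C. A capacity-sharing game

For $\xi\in\{\pm1\}^N$, define $\mathcal G_\xi\in\mathfrak G$ by
$$
\theta^i=2+\xi^i,\qquad \mathcal X^i=[-12,12],\qquad J^i=\tfrac12(x^i-\theta^i)^2,\qquad \sigma_\infty(x)\le0.
$$
Here $x^i$ is consumption in excess of an equal share of the capacity.

Ignoring the intervals for the moment, let $x$ be the projection of $\theta$ onto the cone $\{x:Wx\le0\}$. For some $\lambda\ge0$,
$$
x=\theta-\mu,\qquad\mu=W^\top\lambda,\qquad s:=-Wx=WW^\top\lambda-W\theta\ge0,\qquad\lambda^\top s=0.\tag{7}
$$
The total unused capacity is $S=\mathbf 1^\top s=-\mathbf 1^\top x$.

**Lemma 4.** We have $\mathbf 1^\top\lambda=\mathbf 1^\top\theta+S\le3N$. If $\max_i\mu^i\le12$, then $x$ solves $\mathrm{VI}(Q_\nu,F_\nu)$ and
$$
\tfrac12\min\{1,S\}\le\varepsilon_\nu(\mathcal G_\xi)\le12S.
$$

*Proof.* Summing $x=\theta-\mu$ gives the identity. Since $\mu^\top x=-\lambda^\top s=0$, we have $\|\mu\|\le\|\theta\|\le3\sqrt N$. Thus $\mathbf 1^\top\lambda=\mathbf 1^\top\mu\le3N$.

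If $\mu\le12\cdot\mathbf 1$, then $x\in\mathcal X$, so $x$ is also the projection of $\theta$ onto $Q_\nu$. A deviation changes $x^i$ by some $t\le S$ and gains $\mu^it-t^2/2\le12S$. Some agent has $\mu^i\ge1$, because $\mathbf 1^\top\mu\ge\mathbf 1^\top\theta\ge N$. For that agent, $t=\min\{1,S\}$ is feasible and gains at least $t/2$. ∎

## IV. Proofs of Theorems 1–3

### A. Proof of Theorem 1

If $\delta\le1/(2K^3)$, the upper bounds follow from Lemma 2, (5) and $\operatorname{gap}\le4K^2$. Otherwise they follow from $\operatorname{gap}\le4K^2$ and $\operatorname{dist}\le2K$.

For the lower bounds, assume $\delta>0$. Choose a row $j$ with $\sum_i|D_{ji}|=\delta$, and let $P=\{i:D_{ji}>0\}$. Put $l^i=2$ on $P$ and $l^i=0$ elsewhere, and let $\bar l$ be the mean of $l$. As $D\mathbf 1=0$,
$$
Wl\le(\bar l+\delta)\mathbf 1,\qquad (Dl)_j=\delta.\tag{8}
$$
If all the numbers $u^i-l^i$ lie in one interval of length 1, it follows that
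$$
(Wu)_j\ge\frac1N\sum_iu^i+\frac\delta2.\tag{9}
$$
In the games below, the costs do not depend on the average. The solution of $\mathrm{VI}(Q_\nu,F_\nu)$ therefore minimizes $\sum_iJ^i$ over $Q_\nu$.

*Part 1, case $\delta\le1/2$.* Take
$$
\mathcal X^i=[l^i,l^i+1],\qquad J^i=\tfrac12(x^i-l^i-2)^2,\qquad\sigma_\infty(x)\le\hat b=\bar l+\tfrac12.
$$
This game is in $\mathfrak G$, and $l\in Q_\nu$ by (8). By (9), every $x\in Q_\nu$ has $\sigma_\infty(x)\le\hat b-\delta/2$.

Some agent has $x^i\le l^i+\frac12$ and can increase its strategy by $t=\frac12\min\{1,N\delta\}$. Its marginal cost is at most $-1$, so it gains at least $t$.

*Part 1, case $\delta>1/2$.* Let $a=1-|P|/N$, so that $\sum_{i\notin P}W_{ji}=a-\delta/2\ge0$. Take $\mathcal X^i=[0,1]$, with cost $\frac12(x^i+1)^2$ on $P$ and $\frac12(x^i-2)^2$ elsewhere. Impose $\sigma_\infty(x)\le\hat b=a-\delta/4$. Since $\hat b>1/8$, the game is in $\mathfrak G$ and $0\in Q_\nu$.

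The solution $x$ vanishes on $P$, because lowering a coordinate preserves the local constraints. Thus $\sigma^j_\nu(x)\le\hat b-\delta/4$, and
$$
N(\hat b-\sigma_\infty(x))=\sum_k(\hat b-\sigma^k_\nu(x))\ge\delta/4>1/8.
$$
Some agent outside $P$ has $x^i\le\hat b/a\le7/8$. Increasing its strategy by $1/8$ is feasible and gains at least $1/8$.

*A common construction for parts 2 and 3.* Let $Y\subset[-1,0]\times[0,1]\times[0,12]$ be a convex body. Assume that it contains $0$ and a point with first coordinate $-1$. Write $x^i=l^ie_1+y^i$, and take
$$
\mathcal X^i=l^ie_1+Y,\qquad J^i=\tfrac12\|y^i\|^2+y^i_3,\qquad[\sigma_\infty(x)]_1\le\bar l.
$$
The game is in $\mathfrak G$, and its variational equilibrium has $y^i=0$ for all $i$.

Suppose that $Y$ also contains $v=(-\delta,t,t^2)$, where $\delta\le t\le1$. By (8), the profile $y^i\equiv v$ belongs to $Q_\nu$. Its average cost is at most $3t^2$. Let $\bar y\in Y$ be the mean of the $y^i$ at the solution. Inequality (9) and cost minimality give
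$$
\bar y_1\le-\delta/2,\qquad\bar y_3\le3t^2,\qquad\text{while}\qquad d_\nu\ge\bar y_2.\tag{10}
$$

*Part 2.* Take $t=\sqrt\delta$ and $Y=\operatorname{conv}\{0,v,(-1,0,12),e_3\}$. Let $\alpha$ and $\beta$ be the weights of $v$ and $(-1,0,12)$ in $\bar y$. By (10), $12\beta\le3\delta$ and $\alpha\delta+\beta\ge\delta/2$. Hence $\alpha\ge1/4$ and $d_\nu\ge\sqrt\delta/4$.

*Part 3.* One set $P$ occurs for infinitely many $\nu$. Fix it, and consider those $\nu$ for which also $\delta<1$. Choose $q\in(1,2)$ with $1/q<p$, and take
$$
Y=\operatorname{conv}\{(-u^q,u,u^2):0\le u\le1\}.
$$
This set has non-empty interior because $1,u,u^q,u^2$ are linearly independent. The game does not depend on $\nu$, and (10) applies with $t=\delta^{1/q}$.

Write $\bar y=\mathbb E(-U^q,U,U^2)$ for a random variable $U\in[0,1]$. Hölder's inequality gives
$$
t^q/2\le\mathbb EU^q\le(\mathbb EU)^{2-q}(\mathbb EU^2)^{q-1}\le\bar y_2^{\,2-q}(3t^2)^{q-1}.
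$$
Therefore $d_\nu\ge6^{-1/(2-q)}\delta^{1/q}$ along the subsequence. Since $\delta(\nu)\to0$, the claim follows. ∎

### B. Proof of Theorem 2

*Upper bound.* If $Nr>1/(2K^3)$, then $N\omega\ge c$ by Lemma 3, and $\operatorname{gap}\le4K^2$ suffices. Otherwise $\delta\le1/(2K^3)$, so Lemma 2 applies to every placement.

Fix a placement and a solution $x$. Put $u=\|x-\bar x_\infty\|$ and $\Delta_\infty=\Delta(\bar x_\infty)$. By (5), $\Delta(x)\le\Delta_\infty+ru$. Lemma 2 gives
$$
u^2\le CN(\Delta_\infty+r)+CNru.
$$
As $Nr\le1$, this implies $u^2\le CN(\Delta_\infty+r)$. Using $u\le1+u^2$, we obtain
$$
\operatorname{gap}(x)\le CN(\Delta_\infty+ru+r)\le CN(\Delta_\infty+r).
$$
Permuting the agents only permutes the blocks of $\bar x_\infty$. Lemma 3 now bounds the expected gap by $CN\omega$.

*Lower bound.* Consider $\mathcal G_\xi$ with $\xi$ uniform. Its law is invariant under permutations, so it suffices to bound $\mathbb E\,\varepsilon_\nu(\mathcal G_\xi)$ from below. We have $\mu^i\le(1/N+r)\,3N\le12$, so Lemma 4 applies.

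Since $WW^\top=\frac1N\mathbf 1\mathbf 1^\top+DD^\top$, equation (7) becomes
$$
0\le s=\frac SN\mathbf 1+DD^\top\lambda-D\xi.
$$
Every entry of $DD^\top$ is at most $r^2$. Hence
$$
S\ge Nh(\xi)-3N^2r^2.
$$
From $Nr\le1/100$ and $r\le4\omega$ we get $3N^2r^2\le N\omega/4$. By Lemma 3, $S\ge N\omega/4$ with probability at least $1/132$. On that event, the gap is at least $\frac18\min\{1,N\omega\}$. ∎

### C. Proof of Theorem 3

*Part 1.* Convergence follows from Lemma 1. At a fixed point, for every $i$,
$$
(F^i_\nu(x)+\hat A^\top\mu^i)^\top(y^i-x^i)\ge0\qquad\text{for all }y^i\in\mathcal X^i,\tag{11}
$$
$$
0\le\lambda^i\ \perp\ s^i:=\hat b-\hat A\sigma^i_\nu(x)+\lambda^i-\mu^i\ \ge0.\tag{12}
$$
Double stochasticity gives
$$
\sum_is^i=N(\hat b-\hat A\sigma_\infty(x)),\tag{13}
$$
so $x\in Q_\infty$.

*Part 2.* Condition (12) is equivalent to $\lambda^i=(\mu^i+\hat A\sigma^i_\nu(x)-\hat b)_+$. Fix a constraint $k$, and let $\operatorname{osc}$ denote the maximum minus the minimum over agents. Taking positive parts does not increase oscillation. The columns of $D$ sum to zero, so $\operatorname{osc}\mu_k\le\|D\|_1\operatorname{osc}\lambda_k$. Therefore
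$$
\operatorname{osc}\lambda_k\le\operatorname{osc}\mu_k+2K\Delta(x)\le\tfrac12\operatorname{osc}\lambda_k+2K^2\delta.
$$

Define a common price by $p_k=\min_i\lambda^i_k\ge0$. Each $\mu^i$ is a convex combination of the $\lambda^j$, so $0\le\mu^i_k-p_k\le4K^2\delta$. If $p_k>0$, then (12) forces $s^i_k=0$ for every $i$. By (13), complementarity holds exactly:
$$
p^\top(\hat b-\hat A\sigma_\infty(x))=0.
$$

Put $g^i=F^i_\nu(x)-F^i_\infty(x)+\hat A^\top(\mu^i-p)$, so that $\|g^i\|\le C\delta$. Summing (11) gives, for every $y\in Q_\infty$,
$$
(F_\infty(x)+g)^\top(y-x)\ge Np^\top(\hat b-\hat A\sigma_\infty(y))\ge0.
$$
By (1), a deviation of agent $i$ of length $t$ gains at most
$$
\|g^i\|t-t^2/(2K)\le K\|g^i\|^2/2\le C\delta^2.
$$
By (2), $\|x-\bar x_\infty\|\le K\|g\|\le C\sqrt N\,\delta$.

*Part 3.* Choose $a\in\{\pm1\}^N$ and $j$ with $(Da)_j=\delta$. Let $x^i=(u^i,v^i)\in[-2,2]^2$, impose the redundant constraint $[\sigma_\infty]_1\le3$, and set
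$$
J^i(x^i,\sigma)=\tfrac12(u^i-a^i)^2+\tfrac12(v^i-\sigma_1/4)^2.
$$
For every doubly stochastic $W$, including $\frac1N\mathbf 1\mathbf 1^\top$, the Jacobian of the game operator differs from $I$ by at most $\frac14+\frac14+\frac1{16}$ in norm. Thus $F_\nu$ and $F_\infty$ are $\frac7{16}$-strongly monotone, and the game is in $\mathfrak G$.

The point $u=a$, $v=Wa/4$ is a zero of $F_\nu$, so it is the unique Nash equilibrium of the auxiliary game. Together with $\lambda=0$, it is a fixed point of both algorithms. Agent $j$ gains $\frac12(\delta/4)^2$ by changing $v^j$ to $\frac1{4N}\sum_ia^i$. ∎

## V. Application: capacity sharing on a ring

### A. Network and communication counts

Place the agents on a cycle, with $T_{ii}=\frac12$ and $T_{i,i\pm1}=\frac14$. The matrix $W$ is symmetric and circulant. Its eigenvalues $w_k=\cos^{2\nu}(\pi k/N)$ satisfy
$$
w_k\le e^{-\pi^2k^2\nu/N^2}\quad(|k|\le N/2),\qquad
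w_k=e^{-(1+O(N^{-2}))\pi^2k^2\nu/N^2}\quad(k\text{ fixed}).\tag{14}
$$
Also $\delta\ge w_1$ and $Nr^2=\sum_{k\ne0}w_k^2$. For $\nu\ge N^2$, this sum lies between $2w_1^2$ and $3e^{-2\pi^2\nu/N^2}$.

Fix $\varepsilon\le10^{-6}$ and let $N\to\infty$. The number of communications from which onward the gap is at most $\varepsilon$, for every game in $\mathfrak G$, is as follows.

| Setting | Communications per update |
|---|---|
| Algorithm 1, worst placement | $(1+o(1))\,N^2\log N/\pi^2$ |
| Algorithm 1, expected gap under random placement | $(\frac12+o(1))\,N^2\log N/\pi^2$ |
| Algorithm 2, worst placement | $\Theta(N^2\log(1/\varepsilon))$ |

The first and third rows follow from (4). The upper bound in the second follows from Theorem 2 and $\omega\le r\sqrt{2\log N}$. For its lower bound, choose $\nu$ with $\sqrt Nw_1\to1/200$. Eventually $1/200\le Nr\le1/100$, so Theorem 2 gives an expected gap of at least $1/(800\cdot1056)>10^{-6}$.

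### B. Dependence of the gap on the number of communications

These thresholds do not exclude that some smaller $\nu$ works for a typical population. The next theorem addresses that question.

**Theorem 4.** Consider $\mathcal G_\xi$ on the ring, with independent uniform signs, as $N\to\infty$.

1) For any sequence $1\le\nu=o(N^2/\log N)$, we have $\mathbb P(\varepsilon_\nu(\mathcal G_\xi)\ge1/192)\to1$.

2) Fix $t>0$ such that $(2t)^{-1/2}$ is not an integer. Put $\kappa=\lceil(2t)^{-1/2}\rceil$ and $\nu=\lfloor tN^2\log N/\pi^2\rfloor$. Then
$$
\varepsilon_\nu(\mathcal G_\xi)\big/N^{1/2-t\kappa^2}
$$
and its reciprocal are bounded in probability.

3) Fix $\eta\in(0,1]$. For large $N$ and $\nu\ge64\eta^{-4}\log^2N$, with probability at least $1-2/N$, the limit $x$ of Algorithm 2 is an exact Nash equilibrium and satisfies $\max_i|x^i-\bar x^i_\infty|\le2\eta$. □

For example, the gap of Algorithm 1 has order $N^{-1.46}$ at $t=0.49$ and order $N^{-0.01}$ at $t=0.51$. About four percent more communication multiplies it by a factor of order $N^{1.45}$.

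The following lemma, proved in the Appendix, makes Lemma 4 applicable for every $\nu$.

**Lemma 5.** On the ring, the prices in (7) satisfy $\max_i\mu^i\le12$ for all $\nu$ and $\xi$. □

*Proof of Theorem 4.* Use the Fourier transform $\hat v_k=N^{-1/2}\sum_jv^je^{-2\pi\mathrm ijk/N}$, and put $a_k=\sqrt Nw_k$. For $k\ne0$, equation (7) gives $\hat s_k=w_k^2\hat\lambda_k-w_k\hat\xi_k$. As $s$ and $\lambda$ are non-negative, $|\hat s_k|\le S/\sqrt N$ and $|\hat\lambda_k|\le3\sqrt N$. Thus
$$
S\ge a_k|\hat\xi_k|-3a_k^2.\tag{15}
$$

1) Let $B=\{1\le k<N/2:\frac1{24}\le a_k\le\frac1{12}\}$. We first show that $|B|\to\infty$.

Put $\ell=\log(24\sqrt N)$ and $\varphi(u)=-2\nu\log\cos u$ on $(0,\pi/2)$. Then $k\in B$ exactly when $\varphi(\pi k/N)\in[\ell-\log2,\ell]$. Where $\varphi\le\ell$, we have $\varphi'=2\nu\tan u\le2\nu\sqrt{e^{\ell/\nu}-1}$. Hence
$$
|B|\ge\frac{N\log2}{2\pi\nu\sqrt{e^{\ell/\nu}-1}}-1.
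$$
The denominator is $O(\sqrt{\nu\ell})$ if $\nu\ge\ell$, and $O(N^{1/4}\log N)$ if $\nu<\ell$. In both cases it is $o(N)$.

The variable $2\sum_{k\in B}|\hat\xi_k|^2$ equals $\xi^\top R\xi$ for a real orthogonal projection $R$ of rank $2|B|$. Its mean is $2|B|$, and its variance is $2\sum_{i\ne j}R_{ij}^2\le4|B|$. By Chebyshev's inequality, with probability at least $1-2/|B|$ some $k\in B$ has $|\hat\xi_k|\ge1/2$. Then (15) gives $S\ge1/96$, and Lemma 4 proves the claim.

2) By (14), $a_k\to\infty$ for $1\le k<\kappa$, while
$$
a_\kappa=(1+o(1))N^{1/2-t\kappa^2}\to0,\qquad\sum_{\kappa\le k\le N/2}a_k=O(a_\kappa).
$$
By the central limit theorem, $\operatorname{Re}\hat\xi_\kappa$ converges to a non-degenerate Gaussian. Inequality (15) therefore shows that $a_\kappa/S$ is bounded in probability.

For the other direction, write $\theta=\bar\theta\mathbf 1+\xi_L+\xi_H$. Here $\bar\theta\ge1$ is the mean, $\xi_L$ contains the frequencies $0<|k|<\kappa$, and $\xi_H$ contains the remaining non-zero frequencies. Inverting $W$ on the low frequencies, set $\lambda_0=\bar\theta\mathbf 1+W^{-1}\xi_L$.

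Each entry of $W^{-1}\xi_L$ has absolute value at most $2\sum_{1\le k<\kappa}|\hat\xi_k|/a_k$. Since $\mathbb E|\hat\xi_k|\le1$, this bound tends to zero in probability. Thus $\lambda_0\ge\frac12\mathbf 1$ with probability tending to one.

On this event, put $v=W(\lambda-\lambda_0)$, so that $x=\xi_H-v$. Using $\lambda^\top s=0$ and $\lambda_0^\top W\xi_H=0$, we obtain
$$
\frac S2\le(\lambda_0-\lambda)^\top s=v^\top x\le v^\top\xi_H=\lambda^\top W\xi_H\le6\sum_{\kappa\le k\le N/2}a_k|\hat\xi_k|.
$$
The last step uses $\mathbf 1^\top\lambda\le3N$ and Fourier inversion. The right side has expectation $O(a_\kappa)$, so $S/a_\kappa$ is bounded in probability. Lemma 4 transfers both bounds to the gap.

3) Let $f(w)=w/(1-w+w^2)$, and define
$$
\lambda=f(W)\theta=2\cdot\mathbf 1+f(W)\xi,\qquad\mu=W\lambda,\qquad x=\theta-\mu.
$$
On $[0,1]$ we have $0\le f(w)\le4w/3$. By (14), for large $N$ each row of $f(W)$ has squared norm at most
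$$
\frac{16}{9N}\sum_kw_k^2\le\frac{16}9\Big(\frac1N+\frac1{\sqrt{2\pi\nu}}\Big)\le\frac{\eta^2}{4\log N}.
$$
By Hoeffding's inequality, with probability at least $1-2/N$ all $\lambda^i$ lie in $[2-\eta,2+\eta]$. The same then holds for all $\mu^i$, and $x\in\mathcal X$.

The definition of $f$ gives $-Wx+\lambda-\mu=0$. Hence (11) and (12) hold, and $x$ is the limit of Algorithm 2. By (13), $\sigma_\infty(x)=0$, so agents can only deviate downward. This is unprofitable because $x^i\le\theta^i$.

Finally, $\bar x_\infty=\theta-\bar\theta\mathbf 1$, and $\bar\theta$ is the mean of $\mu$. Thus $|x^i-\bar x^i_\infty|=|\mu^i-\bar\theta|\le2\eta$. ∎

## VI. Conclusions and future work

For the games of Assumption 1, the algorithm of [1] needs averaging accuracy of order $\varepsilon/N$ to guarantee an $\varepsilon$-Nash equilibrium, and this accuracy suffices. On symmetric networks, one additional dual term reduces the requirement to order $\sqrt\varepsilon$. That accuracy is already needed without coupling constraints.

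### A. Immediate generalizations

The proofs of parts 1) and 2) of Theorem 1 use only that $W$ is doubly stochastic. They therefore cover any fixed sequence of doubly stochastic weights applied between updates. If $W$ has a zero entry, then $\delta\ge2/N$. So a worst-case gap below $1/8$ requires every agent's value to reach every other agent within each update.

For $\delta\le1/2$, the lower bound on the gap holds at every point of $Q_\nu$. It consequently applies to any method that enforces the local constraints $A_\nu x\le b$.

### B. Future directions

We have bounded the communications per update, but not the number of updates. Combining these results with iteration bounds remains open, as does the optimal dependence on the dimensions $n$ and $m$.

## Appendix: Omitted proofs

### Proof of Lemma 1

1) The Jacobian of $F_\nu$ has the form $U_\nu+V_\nu(W\otimes I)$, with block-diagonal $U_\nu$ and $V_\nu$. Their $i$th blocks are the derivatives of $\nabla_1J^i+W_{ii}\nabla_2J^i$ in its two arguments, evaluated at $(x^i,\sigma^i_\nu(x))$. The same formula holds for $F_\infty$, with $\frac1N\mathbf 1\mathbf 1^\top$ in place of $W$.

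Assumption 1b) and (5) give $\|U_\nu-U_\infty\|+\|V_\nu-V_\infty\|\le C\delta$. Moreover $\|D\|^2\le\|D\|_1\|D\|_\infty\le2\delta$. The Jacobians thus differ by at most $C\sqrt\delta$, which proves strong monotonicity for $\delta\le c$. Proposition 1 and (6) provide a solution with multipliers, that is, a fixed point.

2) Put $M=I-W^\top\otimes I_m$. The fixed points are the solutions of the variational inequality on $\mathcal X\times\mathbb R^{Nm}_{\ge0}$ with operator
$$
(x,\lambda)\mapsto\big(F_\nu(x)+A_\nu^\top\lambda,\ b-A_\nu x+M\lambda\big).
$$
On the truncated set $\mathcal X\times[0,R]^{Nm}$, a solution exists by Proposition 1. Testing at $(x^\circ,0)$ gives
$$
\lambda^\top(b-A_\nu x^\circ)+\lambda^\top M\lambda\le4K^2N.
$$

Write $\lambda=\mathbf 1\otimes\bar\lambda+\lambda_\perp$, where $\bar\lambda\ge0$ is the mean block. Since $W$ is irreducible,
$$
\lambda^\top M\lambda=\tfrac12\sum_{i,j}W_{ij}\|\lambda^i-\lambda^j\|^2\ge\rho\|\lambda_\perp\|^2
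$$
for some $\rho>0$. Therefore
$$
\frac NK\mathbf 1^\top\bar\lambda+\rho\|\lambda_\perp\|^2-\|b-A_\nu x^\circ\|\,\|\lambda_\perp\|\le4K^2N.
$$
This bounds $\lambda$ independently of $R$. For large $R$ the truncation is inactive, and the solution is a fixed point.

3) We follow [13], [14]. For $z=(x,\lambda)$, let $\mathcal B(z)=(F_\nu(x),b+\gamma M\lambda)$. Let $\mathcal A(z)$ be the sum of $(A_\nu^\top\lambda,-A_\nu x)$ and the normal cone of $\mathcal X\times\mathbb R^{Nm}_{\ge0}$ at $z$. The operator $\mathcal A$ is monotone. One step $z\mapsto z^+$ of (3) is equivalent to
$$
\Phi(z-z^+)-\mathcal B(z)\in\mathcal A(z^+),\qquad
\Phi=\begin{bmatrix}I/\tau&-A_\nu^\top\\-A_\nu&I/\tau\end{bmatrix}\succeq(1/\tau-\|\hat A\|)I.
$$

Because $\|W\|=1$, we have $\lambda^\top M\lambda\ge\frac12\|M\lambda\|^2$. With $\beta=\min\{\alpha_\nu/L_\nu^2,1/2\}$, it follows that
$$
(\mathcal Bz-\mathcal Bz')^\top(z-z')\ge\beta\|\mathcal Bz-\mathcal Bz'\|^2.
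$$
For a fixed point $z^*$, monotonicity of $\mathcal A$ now gives
$$
\begin{aligned}
\|z-z^*\|_\Phi^2-\|z^+-z^*\|_\Phi^2-\|z^+-z\|_\Phi^2
&\ge2(\mathcal Bz-\mathcal Bz^*)^\top(z^+-z^*)\\
&\ge-\|z^+-z\|^2/(2\beta).
\end{aligned}
$$

By the choice of $\tau$, the $\Phi$-distance to each fixed point is non-increasing, and the steps tend to zero. The iterates thus have a cluster point, which is a fixed point by continuity. The distance to that point is non-increasing, so the whole sequence converges.

Two fixed points satisfy $(\mathcal Bz-\mathcal Bz')^\top(z-z')\le0$. Strong monotonicity of $F_\nu$ then forces their strategy parts to agree. ∎

### Proof of Lemma 3

The function $h$ is convex, positively homogeneous and unchanged by adding multiples of $\mathbf 1$. It is non-negative because $\mathbf 1^\top D=0$.

For a row $j$ of norm $r$, the variable $Z=(D\xi)_j$ has $\mathbb EZ^2=r^2$ and $\mathbb EZ^4\le3r^4$. Hölder's inequality gives $\mathbb E|Z|\ge r/\sqrt3$. Thus $\omega\ge\mathbb EZ_+\ge r/4$. The upper bound on $\omega$ is part 3) of Proposition 2.

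If row $j$ attains $h(\xi)$, resampling $\xi^i$ lowers $h$ by at most $2|D_{ji}|$, and changes nothing with probability $1/2$. Efron–Stein gives $\operatorname{Var}h(\xi)\le2r^2\le32\omega^2$. Paley–Zygmund then gives the probability $1/132$.

For the last claim, fix $0<k<N$. Take a uniformly random ordering of the nodes and an independent $L\sim\mathrm{Bin}(N,1/2)$. Let $A$ and $B$ consist of the first $k$ and the first $L$ nodes. The set $B$ is uniform among all subsets, so $\mathbb Eh(\mathbf 1_B)=\omega/2$. Moreover,
$$
\mathbb E[\mathbf 1_B\mid A,L]=\alpha(L)\mathbf 1_A+\beta(L)\mathbf 1,\qquad
\alpha(L)=\min\Big\{\frac Lk,\frac{N-L}{N-k}\Big\}\ge\frac{L(N-L)}{N^2},
$$
for a scalar $\beta(L)$. Hence $\mathbb E\alpha(L)\ge(N-1)/(4N)\ge1/8$. Since $A$ and $L$ are independent, Jensen's inequality gives $\mathbb Eh(\mathbf 1_A)\le4\omega$.

Every $a\in[-K,K]^N$ satisfies $a+K\mathbf 1=\int_{-K}^K\mathbf 1_{\{a>t\}}\,dt$. It follows that $\mathbb Eh(a^\pi)\le8K\omega$. Finally, $\Delta(x)$ is at most the sum of $h(a)+h(-a)$ over the $n\le K$ coordinate vectors $a$ of $x$. ∎

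### Proof of Lemma 5

We use two properties of $W$.

First, $W^2\ge W/2$ entrywise. The matrix $W$ is the periodization of the kernel $p_\nu(u)=4^{-\nu}\binom{2\nu}{\nu+u}$ on $\mathbb Z$. For $0\le u<\nu$, the ratio $p_\nu(u+1)/p_\nu(u)=(\nu-u)/(\nu+u+1)$ increases with $\nu$. Thus, for $|u|\le\nu$,
$$
\frac{p_{2\nu}(u)}{p_\nu(u)}\ge\frac{p_{2\nu}(0)}{p_\nu(0)}=\prod_{k=\nu+1}^{2\nu}\Big(1-\frac1{2k}\Big)\ge\frac12.
$$

Second, $W_{ij}$ is non-increasing in the ring distance between $i$ and $j$. This follows by induction on $\nu$. One step convolves the successive differences of a row with $(\frac14,\frac12,\frac14)$. At either end of a half-ring, the outside difference is zero or the negative of the adjacent inside difference. Non-negativity of the inside differences is therefore preserved.

If $\lambda^j>0$, then $s^j=0$, and the first property gives
$$
\mu^j=(W\lambda)_j\le2(W^2\lambda)_j=2(W\theta)_j\le6.
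$$
The support of $\lambda$ is non-empty by Lemma 4. For a node $i$ outside it, let $j_-$ and $j_+$ be the nearest support nodes in the two directions. A shortest path from any support node $k$ to $i$ passes through $j_-$ or $j_+$. The second property gives $W_{ik}\le W_{j_-k}+W_{j_+k}$. Hence $\mu^i\le\mu^{j_-}+\mu^{j_+}\le12$. ∎
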